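# Nonlinear Independent Component Analysis: The Group Generated by the Darmois Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applying the Darmois construction after a linear change of coordinates gives a finite-dimensional family of solutions to nonlinear independent component analysis. We ask how much indeterminacy this family contains: what is the smallest group of measure-preserving transformations, closed under convergence in probability, that relates its members to one another? The density of the data is assumed to be positive, and analytic and rapidly decreasing in a complex tube. In dimension n ≥ 3 we show that there are exactly three answers. For elliptical data, the group is a copy of O(n). For other centrally symmetric data, it consists of all measure-preserving transformations that commute with the central reflection. For all remaining data it is the whole measure-preserving group, so that every solution is a limit of compositions of Darmois solutions and their inverses. For non-elliptical data in two dimensions, we prove a local version of the result.

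**Keywords:** independent component analysis, identifiability, Darmois construction, Knothe–Rosenblatt map, measure-preserving transformation.

## 1 Introduction

In nonlinear independent component analysis (ICA), an observed random vector $\mathbf x\in\mathbb R^n$ is modelled as

$$\mathbf x=f(\mathbf s),\tag{1}$$

where $f$ is unknown and $\mathbf s$ has independent components. After normalizing the components, a solution of the problem is a map $g$ such that $g(\mathbf x)$ is uniform on the cube $Q_n=(0,1)^n$.

A linear model with at most one Gaussian source is identifiable up to permutation and scaling (Comon, 1994). Hyvärinen and Pajunen (1999) gave two reasons why the nonlinear model is not. First, the recursion by conditional distribution functions (Darmois, 1951; Rosenblatt, 1952) can be applied to $M\mathbf x$ for any invertible matrix $M$, giving a family of solutions $g_M$. Second, any solution can be composed with a measure-preserving transformation of the cube. Later work uses these as two separate kinds of spurious solution (Gresele et al., 2021; Buchholz et al., 2022). The first looks much milder, since it has only $n(n-1)/2$ effective parameters.

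Here we ask how much of the second indeterminacy is already forced by the first. Identifiability is normally stated up to a group of transformations of the sources (Buchholz et al., 2022). If the solutions $g_M$ are to count as equivalent, that group must contain every $g_M\circ g_N^{-1}$. The problem is therefore to find the closed group that these maps generate.

We are not aware of earlier work on this group. With $M$ fixed, the increasing triangular solution is unique, a fact used for identifiability by Xi and Bloem-Reddy (2023). At the other extreme, compositions of linear maps and freely chosen triangular maps are universal approximators (Teshima et al., 2020). General controllability theorems for diffeomorphisms allow the generating vector fields to be multiplied by arbitrary functions (Agrachev and Caponigro, 2009), or assume an approximation property of their Lie algebra (Agrachev and Sarychev, 2022). Our generators form a compact family dictated by one distribution. No function can be chosen freely, and the approximation property is what has to be proved.

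Section 2 states the results: a complete classification for $n\ge3$ and a local result for $n=2$, both for the analytic densities described there. Section 3 treats the plane, and Section 4 passes to higher dimensions. Section 5 gives consequences for ICA, and Section 6 discusses what remains open.

## 2 The indeterminacy group

### 2.1 Assumptions

We call a density $p$ on $\mathbb R^n$ *regular* if it is positive and, for some $\delta>0$, extends holomorphically to $\{|\operatorname{Im}z|<\delta\}$ with $|p(z)|\le C_N(1+|z|)^{-N}$ for every $N$. By Cauchy's estimates, all derivatives of $p$ then decrease rapidly. Regularity is preserved by invertible affine maps and by taking marginals.

Examples are finite mixtures of nondegenerate Gaussians and invertible linear mixtures of logistic sources. Any vector with finite moments of all orders also acquires a regular density when independent nondegenerate Gaussian noise, however small, is added.

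Throughout, $\mathbf x$ has a regular density $p$, and $\mu$ is its law. We call $\mathbf x$ *symmetric* if $\mathbf x-E\mathbf x$ and $E\mathbf x-\mathbf x$ have the same law. We call it *elliptical* if some invertible affine image of it has an $O(n)$-invariant law.

### 2.2 Construction of the group

For an invertible matrix $M$, put $\mathbf z=M\mathbf x$ and $z=Mx$, and define

$$g_M(x)_k=P(\mathbf z_k\le z_k\mid \mathbf z_1=z_1,\dots,\mathbf z_{k-1}=z_{k-1}).\tag{2}$$

This is an analytic diffeomorphism $\mathbb R^n\to Q_n$ carrying $\mu$ to Lebesgue measure. Differentiation under the integral sign shows that it is jointly smooth in $(M,x)$.

Let $\operatorname{Aut}(Q_n)$ be the group of invertible measure-preserving transformations of the cube, modulo null sets, with the topology of convergence in measure. Let $\Gamma$ be the subgroup generated by all $g_Mg_N^{-1}$, and let $G$ be its closure. Write $J(y)=(1-y_1,\dots,1-y_n)$.

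**Theorem 1** *Let $n\ge3$, and let $\mathbf x$ have a regular density.*

1. *If $\mathbf x$ is elliptical, then $G=\Gamma$ is isomorphic to $O(n)$.*
2. *If $\mathbf x$ is symmetric but not elliptical, then $G=\{h\in\operatorname{Aut}(Q_n):hJ=Jh\}$.*
3. *If $\mathbf x$ is not symmetric, then $G=\operatorname{Aut}(Q_n)$.*

**Theorem 2** *Let $n=2$, and let $\mathbf x$ have a regular density. If $\mathbf x$ is elliptical, then $G\cong O(2)$. Otherwise, almost every point of $Q_2$ lies in an open square $U$ such that every element of $\operatorname{Aut}(U)$ is the restriction of an element of $G$.*

We dispose of the easy parts first. An affine change of $\mathbf x$ does not change $\Gamma$, so we assume zero mean and identity covariance. Elliptical then means $O(n)$-invariant.

If $L$ is lower triangular with positive diagonal, then $g_{LM}=g_M$. Hence only orthogonal $M$ are needed. For elliptical data these satisfy $g_M=g_I\circ M$, so $\Gamma=g_IO(n)g_I^{-1}$, which is compact. For symmetric data, $g_M(-x)=Jg_M(x)$, so every element of $G$ commutes with $J$. It remains to show that $G$ is as large as stated.

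The group $g_M^{-1}\Gamma g_M$ of transformations of the data space is generated by the maps $g_N^{-1}g_{N'}$, and so *does not depend on $M$*. We denote it and its closure by $\Gamma$ and $G$ as well. Thus an element of $G$ on the cube may be transferred to the data space by any $g_M$.

### 2.3 Approximation by flows

Divergence is taken with respect to $\mu$ on the data space and Lebesgue measure on the cube. Call a map *attainable* on a compact set $K$ if it is a limit in measure on $K$ of elements of $G$.

Let $D$ be an open set of full measure. Call a smooth divergence-free vector field on $D$ *attainable* if each map of its local flow is attainable on every compact set on which it is defined.

**Lemma 1** *The attainable fields form a Lie algebra which is closed in $C^\infty(D)$ and invariant under diffeomorphisms of $D$ belonging to $G$. It contains the initial velocity of every smooth path of diffeomorphisms in $G$ starting at the identity. The flow of a complete attainable field lies in $G$.*

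*Proof.* Attainability of maps passes to uniform limits. It also passes to compositions of continuous maps. Indeed, suppose that $h_i\to\phi$ in measure on $K$, and $h_i'\to\phi'$ in measure on a compact neighbourhood of $\phi(K)$. Then $h_i'h_i\to\phi'\phi$ on $K$, because the $h_i$ preserve measure.

Suppose that on each compact set there are attainable maps $\psi_\varepsilon=\mathrm{id}+\varepsilon V+o(\varepsilon)$, uniformly as $\varepsilon\downarrow0$. By the convergence of Euler's method, $(\psi_{\tau/N})^N$ tends to the time-$\tau$ map of $V$, which is therefore attainable. Apply this, with both signs, to a smooth path, to the composition of two flows, and to their commutator at time $\sqrt\varepsilon$. This gives velocities, sums and brackets.

Closedness follows from the continuous dependence of flows on fields, and invariance follows by conjugation. For the last assertion, exhaust $D$ by compact sets. $\square$

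We shall also use the following known fact (see Brenier and Gangbo, 2003).

**(F)** *If $B$ is an open cube of dimension at least two, the flows of smooth divergence-free fields with compact support in $B$ generate a dense subgroup of $\operatorname{Aut}(B)$.*

## 3 Two dimensions

In this section $n=2$, and we work in the data plane.

### 3.1 Using rotations

For a smooth function $H$, put $V_H=p^{-1}(\partial_2H,-\partial_1H)$ and $\{H,K\}=V_HK$. These are the Hamiltonian field and the Poisson bracket of the area form $\mu$.

Let $g_\theta$ be the map (2) for the matrix with rows $\nu_\theta=(\cos\theta,\sin\theta)$ and $e_\theta=(-\sin\theta,\cos\theta)$. Use coordinates $x=r\nu_\theta+te_\theta$, let $m(r)$ be the conditional mean of $t$ given $r$, and define

$$H_\theta(r,t)=\int_{-\infty}^t(m(r)-s)\,p(r,s)\,ds.\tag{3}$$

This function is positive and analytic. On each line $r=\text{const}$ it increases strictly up to $t=m(r)$ and then decreases strictly. It tends to zero at infinity: it is at most $2\int|s|p(r,s)\,ds$, and for bounded $r$ it tends uniformly to zero as $|t|\to\infty$.

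We claim that

$$\partial_\theta\, g_\theta^{-1}=V_{H_\theta}\circ g_\theta^{-1}.\tag{4}$$

To see this, put $A=\int_{-\infty}^tp\,ds$ and $B=\int_{-\infty}^tsp\,ds$, with limits $a(r)$ and $b(r)=a(r)m(r)$ as $t\to\infty$. The components of $g_\theta$ are $\int_{-\infty}^r a$ and $A/a$. At fixed $(r,t)$ we have $\partial_\theta p=(r\partial_t-t\partial_r)p$, so $\partial_\theta A=rp-\partial_rB$ and $\partial_\theta a=-b'$. Holding both components of $g_\theta$ fixed therefore gives

$$\dot r=m,\qquad p\,(\dot t+r)=-\partial_r(mA-B).$$

The velocity of $x$ is $(\dot r-t)\nu_\theta+(\dot t+r)e_\theta$, and $H_\theta=mA-B$. This proves (4). The equation $\dot r=m$ is a weighted form of Dupin's classical theorem on floating bodies.

Let

$$\mathcal L=\operatorname{span}\{H_\theta\circ\gamma:\ \theta\in\mathbb R,\ \gamma\in\Gamma\}.$$

This is a $\Gamma$-invariant space of bounded analytic functions that vanish at infinity.

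Let $\Gamma_0$ be the normal subgroup of $\Gamma$ generated by the maps $g_{\theta'}^{-1}g_\theta$. By (4), every element of $\Gamma_0$ is joined to the identity by a smooth path in $\Gamma_0$ whose velocity fields are of the form $V_K$ with $K\in\mathcal L$. Conversely, every such field is the initial velocity of such a path.

Differentiating along these paths shows that the $C^\infty$ closure of $\mathcal L$ contains the Lie algebra $\mathfrak a$ generated by $\mathcal L$. In particular, $\mathcal L$ and $\mathfrak a$ have the same finite-order jets on any finite set.

### 3.2 Using reflections

Let $\Omega$ be the set of points at which the differentials $dH$, $H\in\mathcal L$, span a two-dimensional space.

**Lemma 2** *If $\Omega$ is empty, then $\mathbf x$ is elliptical.*

*Proof.* Changing the sign of the row $e_\theta$ gives an element $\sigma_\theta\in\Gamma$. On each line parallel to $e_\theta$, it is the decreasing involution that preserves $p\,dt$.

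Call a smooth simple closed curve a *contour* if every function in $\mathcal L$ is constant on it. By the monotonicity of (3), a line meets a contour at most twice. If it meets it twice, the conditional mean of the line lies strictly between the two points. Thus contours are convex. Two disjoint contours are nested, since a line through both interiors has its mean in both.

Since $\Omega$ is empty, every component $C$ of a regular level set of $H_0$ is a contour. These curves fill a dense set. The curve $\sigma_\theta C$ is also a contour, so it either equals $C$ or is disjoint from it. It encloses the same probability as $C$, and hence equals $C$.

It follows that every function in $\mathcal L$ is invariant under $\sigma_\theta$. Differentiate $H_\theta\circ\sigma_\theta=H_\theta$ along a line, using $p(\sigma_\theta t)\sigma_\theta'(t)=-p(t)$. The result is $\sigma_\theta t=2m-t$, and therefore $p\circ\sigma_\theta=p$.

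Any two points $a,b\in C$ are exchanged by some $\sigma_\theta$. Thus $p$ is constant on $C$, and the midpoint of every chord is the conditional mean of its line. Differentiating $H_0\circ\sigma_\theta=H_0$ along the chord gives

$$\langle\nabla H_0(a)+\nabla H_0(b),\,a-b\rangle=0.$$

This identity is known to characterize conics (Arnold and Tabachnikov, 2021), and the argument is short. Put $\hat a=(a,1)$ and $N(a)=(\nabla H_0(a),-\langle\nabla H_0(a),a\rangle)$. The identity says $N(a)\cdot\hat b=N(b)\cdot\hat a$. Three non-collinear choices of $b$ show that $N(a)=S\hat a$ for a nonzero matrix $S$, which must then be symmetric. Since $\hat a\cdot S\hat a=0$, the curve $C$ is an ellipse.

Any two of these nested ellipses have the same chord midpoints on lines meeting both. They therefore have the same centre and the same conjugate diameters, and so are homothetic. By continuity, $p$ is elliptical. $\square$

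For the rest of this section, $\mathbf x$ is not elliptical. Then $\Omega$ contains the complement of the zero set of a nonzero analytic function. So $\Omega$ is open and has full measure. Each bounded set meets only finitely many of its components, because a relatively compact semianalytic set has finitely many components (Bierstone and Milman, 1988).

The group $\Gamma_0$ preserves each component of $\Omega$. Its orbits there are open, so it is transitive on each component.

### 3.3 Using boundedness

The next proof follows the classical analysis of transitive Lie algebras by leading terms. Boundedness excludes the small cases.

**Lemma 3** *At every $a\in\Omega$, the functions in $\mathcal L$ realize all Taylor polynomials of degree three, up to the constant term.*

*Proof.* Let $\mathfrak g_k$ consist of zero and the leading terms of degree $k$ of the functions $H-H(a)$, $H\in\mathfrak a$. The space $\mathfrak g_1$ contains all linear forms. Taking brackets shows three things: partial differentiation maps $\mathfrak g_{k+1}$ into $\mathfrak g_k$; $\mathfrak g_2$ is a subalgebra of the algebra $\mathfrak{sl}_2$ of quadratic forms; and $\mathfrak g_3$ is a $\mathfrak g_2$-module.

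Suppose that $\mathfrak g_3=0$. Then all higher $\mathfrak g_k$ vanish, and $\mathcal L$ is finite-dimensional by analyticity. The group $\Gamma$ acts on $\mathcal L$ by $L^2(\mu)$ isometries. Averaging $H_0$ over the compact closure of this action gives an invariant element of $\mathcal L$ with positive integral. It is constant on an open orbit, and hence everywhere. This is impossible, since it vanishes at infinity.

Suppose next that $\mathfrak g_2\ne\mathfrak{sl}_2$. Since $\mathfrak g_2$ contains the derivatives of a nonzero cubic, it is either $\operatorname{span}(\ell^2)$ or $\operatorname{span}(\ell^2,\ell\ell')$, for independent linear forms $\ell,\ell'$. In both cases it determines the line $\ker\ell$. By transitivity we obtain a smooth $\Gamma_0$-invariant foliation of the component $O$ containing $a$.

Choose local coordinates with $\mu=du\,dv$ and leaves $u=\text{const}$. The field $V_H$ preserves the foliation only if $\partial_v^2H=0$. Hence on each leaf, $\mathcal L$ and the constants span a two-dimensional space of bounded functions. This space contains a function with infimum $-1$ and supremum $1$, unique up to sign. The absolute values of these functions define a nonconstant $\Gamma_0$-invariant function on $O$, contradicting transitivity.

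Thus $\mathfrak g_2=\mathfrak{sl}_2$. The cubics form an irreducible module, so $\mathfrak g_3$ contains all of them. $\square$

For $a,b\in\Omega$, write $a\sim b$ if the same functions in $\mathcal L$ are critical at $a$ and at $b$. This is a $\Gamma$-invariant equivalence relation.

**Lemma 4** *The space $\{(V_H(a),V_H(b)):H\in\mathcal L\}$ has dimension two if $a\sim b$, and dimension four otherwise.*

*Proof.* Only dimension three has to be excluded. By Nagano's theorem (Nagano, 1966), a Lie algebra of analytic vector fields has an integral manifold through every point, whose tangent spaces are the spaces of values of the fields. Apply it to the fields $(V_H,V_H)$, $H\in\mathfrak a$, on $\Omega\times\Omega$.

If the manifold through $(a,b)$ has dimension three, its fibre over $a$ is a curve through $b$. Whenever $dH(a)=0$, the field $V_H$ is tangent to this curve, so $H$ is constant along it. Thus two linear conditions force the first three derivatives of $H$ along the curve to vanish at $b$. This contradicts Lemma 3. $\square$

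**Lemma 5** *Every $a\in\Omega$ has a connected neighbourhood $U$ and analytic embeddings $\phi_j:U\to\Omega$, with disjoint images and $\phi_0=\mathrm{id}$, such that:*

1. *The points equivalent to $x\in U$ are exactly the $\phi_j(x)$.*
2. *The map $\phi_j$ multiplies the area form $\mu$ by a constant $c_j\ne0$, and $H\circ\phi_j-c_jH$ is constant for every $H\in\mathcal L$.*
3. *Each component of $\Omega$, and each bounded set, meets only finitely many $\phi_j(U)$.*

*Proof.* Let $a_j$ range over the class of $a$. Choose a product $\gamma_\tau$, $\tau\in\mathbb R^2$, of two paths as in Section 3.1, such that $\tau\mapsto\gamma_\tau a$ is a chart near $0$. Define $\phi_j(\gamma_\tau a)=\gamma_\tau a_j$. Assertion 1 follows from the invariance of $\sim$.

By Lemma 3, some $H\in\mathcal L$ has a nondegenerate critical point at $a$, so $a$ is isolated in its class. If $\gamma_\tau a\sim\gamma_{\tau'}a$ with $\tau,\tau'$ small, it follows that $\gamma_\tau^{-1}\gamma_{\tau'}a=a$. Thus distinct points of a small $U$ are inequivalent, and the $\phi_j$ are injective with disjoint images.

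By Lemma 4 there is a linear isomorphism taking $V_H(a)$ to $V_H(a_j)$ for all $H\in\mathcal L$. Let $c_j$ be its determinant with respect to $\mu$. The corresponding isomorphism at $(\gamma_\tau a,\gamma_\tau a_j)$ has the same determinant. It equals $D\phi_j$, since the velocities of $\gamma_\tau$ are fields $V_K$ with $K\in\mathcal L$.

Moreover, $\{K,H\}(a_j)=c_j\{K,H\}(a)$ for all $K,H\in\mathcal L$. Differentiating along paths, and using the invariance of $\mathcal L$, we find that

$$H(\gamma a_j)-c_jH(\gamma a)\ \text{ does not depend on }\gamma\in\Gamma_0.\tag{5}$$

This proves assertion 2. It also shows that $\phi_j$ is analytic, because $\mathcal L$ supplies analytic local coordinates.

By (5), $|c_j|$ is the ratio of the oscillations of $H_0$ on the components containing $a_j$ and $a$. So the disjoint sets $\phi_j(U)$ in one component all have the same positive measure, and there are finitely many of them. Assertion 3 follows. $\square$

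### 3.4 Using unitarity

We now pass from finitely many points to whole functions. In the plane, vector fields are described by scalar Hamiltonians, on which $\Gamma$ acts unitarily. This makes two standard devices of representation theory available: the study of intertwining operators through their kernels, and Gårding's smoothing argument.

Take $U$ as in Lemma 5. For $f\in C_c^\infty(U)$, let $\tilde f$ equal $c_jf\circ\phi_j^{-1}$ on $\phi_j(U)$ and zero elsewhere. This function is smooth on $\mathbb R^2$. Its field $V_{\tilde f}$ equals $(\phi_j)_*V_f$ on $\phi_j(U)$, and so is complete.

**Lemma 6** *The flow of $V_{\tilde f}$ lies in $G$.*

*Proof.* Assume first that $\int f\,d\mu=0$. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto the closure of $\mathcal L$. It commutes with $\Gamma$, so its distribution kernel with respect to $\mu\otimes\mu$ is annihilated by all fields $(V_H,V_H)$, $H\in\mathcal L$. By Lemma 4, the kernel is locally constant on pairs of inequivalent points.

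For each component $O$ of $\Omega$, the set of such pairs in $U\times O$ is connected, being the complement of finitely many closed submanifolds of codimension two. Since $f$ has mean zero, $Pf$ vanishes almost everywhere outside $\bigcup_j\phi_j(\operatorname{supp}f)$.

On $U\times U$, the kernel is a constant plus a distribution supported on the diagonal. The latter defines a bounded operator on $L^2(U)$ that does not enlarge supports, and is therefore multiplication by a function. This function is annihilated by every $V_H$, so it is a constant $\beta$. Hence $Pf=\beta f$ on $U$.

If $\beta$ were zero, then $\|Pf\|^2=\langle Pf,f\rangle=0$ for every such $f$, and $H_0$ would be constant on $U$. So $\beta\ne0$. The relation in assertion 2 of Lemma 5 passes to $L^2$ limits, and thus holds for $Pf$. Together with the information on supports, this gives $Pf=\beta\tilde f$. Therefore $\tilde f$ lies in the $L^2$ closure of $\mathcal L$.

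Next we show that it lies in the $C^\infty(\Omega)$ closure. Let $u$ be a distribution with compact support in $\Omega$ that annihilates $\mathcal L$. By compactness there is a finite product of paths $\gamma_\tau\in\Gamma_0$, $\tau\in\mathbb R^N$, such that $\tau\mapsto\gamma_\tau x$ is a submersion near $0$ for all $x$ near $\operatorname{supp}u$. For a smooth approximate identity $\eta_\varepsilon$ with shrinking support, put

$$u_\varepsilon=\int\eta_\varepsilon(\tau)\,(\gamma_\tau)_*u\;d\tau.$$

By the submersion property, $u_\varepsilon$ is smooth and compactly supported. It annihilates $\mathcal L$, hence the $L^2$ closure of $\mathcal L$, and hence $\tilde f$. Letting $\varepsilon\to0$ gives $u(\tilde f)=0$. The Hahn–Banach theorem and Lemma 1, with $D=\Omega$, now show that the flow of $V_{\tilde f}$ lies in $G$.

For general $f$, choose $\chi\in C_c^\infty(U)$, $\chi\ge0$, equal to one on an open set that contains $\operatorname{supp}f$ and has nearly full measure in $U$. Subtract a multiple of $\chi$ from $f$ to make the mean zero. This changes the flow only on the copies of $\operatorname{supp}d\chi$. Their total measure is arbitrarily small, since $\sum_j|c_j|\le1/\mu(U)$. As $G$ is closed, the lemma follows. $\square$

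*Proof of Theorem 2.* Shrink $U$ so that $g_I(U)$ is a square. Let $h\in\operatorname{Aut}(U)$ act by $\phi_jh\phi_j^{-1}$ on each $\phi_j(U)$, and as the identity elsewhere. This extension is a continuous homomorphism, because $\sum_j|c_j|<\infty$. Every compactly supported divergence-free field in $U$ is a field $V_f$ with $f\in C_c^\infty(U)$. By Lemma 6 and (F), the extension takes values in $G$. $\square$

## 4 Higher dimensions

Two obstacles remain in the plane: a transformation of $U$ is repeated on its copies, and $\Omega$ may be disconnected. A third coordinate removes both.

### 4.1 Choice of coordinates

Let $n\ge3$, and let $\mathbf x$ be non-elliptical. Some two-dimensional marginal is then non-elliptical. Otherwise, since the covariance is the identity, all projections on unit vectors would have the same law, and $\mu$ would be $O(n)$-invariant. If $\mathbf x$ is not symmetric, the Cramér–Wold theorem lets us choose this marginal to be non-symmetric as well. Take it to be $(\mathbf x_1,\mathbf x_2)$.

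Let $G_k\subset\operatorname{Aut}(Q_k)$ be the group associated with $(\mathbf x_1,\dots,\mathbf x_k)$. A linear change of the first $k$ variables leaves the later components of (2) unchanged. Hence

$$G_k\times\{\mathrm{id}\}\subset G_{k+1}.\tag{6}$$

We call $G_k$ *full* if it is the centralizer of $J$ when $\mathbf x$ is symmetric, and $\operatorname{Aut}(Q_k)$ when it is not. We call the identity map *standard*, and also $J$ when $\mathbf x$ is symmetric. Let $\pi$ denote projection on the first $k-1$ coordinates. The induction uses the following condition.

**$(C_k)$** *There is an open set $\Omega_k\subset Q_k$ of full measure, covered by open cubes $U$, each with a family of analytic embeddings $\Phi_j:U\to Q_k$ such that:*

- *the images are disjoint and locally finite in $Q_k$;*
- *the family contains the standard maps, and every other member has $\partial_k(\pi\Phi_j)\not\equiv0$;*
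- *for every smooth divergence-free field $X$ with compact support in $U$, the flow of $\tilde X=\sum_j(\Phi_j)_*X$ lies in $G_k$.*

**Lemma 7** *After a rotation of $(\mathbf x_1,\mathbf x_2)$, condition $(C_2)$ holds.*

*Proof.* Cover $\Omega$ by countably many sets from Lemma 5. If $D\phi_j$ is everywhere a scalar matrix, then $\phi_j(x)=\lambda x+b$. The identity $\lambda^2p(\lambda x+b)=c_jp(x)$ for the marginal density extends to the plane by analyticity, and integration gives $c_j=1$. So $\phi_j$ preserves the mean and the covariance. It is therefore the identity or, in the symmetric case, $x\mapsto-x$. In the symmetric case the latter map does occur, since all functions in $\mathcal L$ are even.

Every other $\phi_j$ preserves at most two directions throughout its domain. Choose the second axis outside these countably many directions, transfer everything to the square by (2), and shrink the neighbourhoods to squares. Lemmas 5 and 6 give $(C_2)$. $\square$

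A full group $G_k$ satisfies $(C_k)$ with only the standard maps. Theorem 1 therefore follows once we show that **$(C_k)$ implies that $G_{k+1}$ is full**, for $k\ge2$. Assume $(C_k)$, put $d=k+1$, and work from now on with $(\mathbf x_1,\dots,\mathbf x_d)$ and $G=G_d$.

Let $M_\theta$ be obtained from a matrix $M$ by rotating its last two rows. Apply (4) to the conditional densities on the planes where the first $k-1$ components of $Mx$ are fixed. In the coordinates $y=g_M(x)$, the path $g_{M_\theta}^{-1}g_M$ has initial velocity

$$Y=(\partial_dH)\,\partial_k-(\partial_kH)\,\partial_d.\tag{7}$$

Here $H$ is positive and analytic on $Q_d$, and tends to zero as $y_k\to0$ or $1$ with the other coordinates fixed. In particular, $H$ is not affine on any line in the direction $y_k$.

For $M=I$, define

$$\Omega'=\{y:\ (y_1,\dots,y_k)\in\Omega_k,\ \partial_kH(y)\ne0\}.$$

This open set has full measure. At each of its points, $Y$ and the fields $\tilde X$, extended by (6), span the tangent space.

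### 4.2 Using brackets

Call an open set $B\subset Q_d$ *free* if $G$ contains $\operatorname{Aut}(B)$, extended by the identity. In the symmetric case we require instead that $B\cap JB=\emptyset$, and that $G$ contain the extension of each $h\in\operatorname{Aut}(B)$ by $JhJ$ on $JB$ and the identity elsewhere.

The next proof extracts products of functions from brackets of fields, in the spirit of Andersén and Lempert (1992).

**Lemma 8** *Every point of $\Omega'$ lies in a free cube.*

*Proof.* Let $\mathfrak G$ be the algebra of attainable fields on $\mathbb R^d$. Consider the compactly supported distributional one-forms $\alpha$ such that $\int\alpha(V)\,d\mu=0$ for all $V\in\mathfrak G$. In the symmetric case, consider only those invariant under $x\mapsto-x$. Integration by parts gives

$$\int d\alpha(V,V')\,d\mu=-\int\alpha([V,V'])\,d\mu=0\qquad(V,V'\in\mathfrak G).\tag{8}$$

*Step 1.* We show that for every compact $K$ there is a dense open set on which $d\alpha=0$ for all such $\alpha$ supported in $K$.

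Fix $M$, and put $y=g_M(x)$ and $y'=g_{M_\theta}(x)$, where $0<\theta<\pi$. The first $k-1$ coordinates of $y$ and $y'$ agree; call them $w$. Then $(w,y_k,y_k')$ is a global analytic coordinate system.

Let $Z=\partial/\partial y_k$ in the system $y$, and $Z'=\partial/\partial y_k'$ in the system $y'$. Both are tangent to the planes $w=\text{const}$. If they were everywhere parallel for every $\theta$, the field (7) would preserve the direction $\partial_k$, so that $\partial_k^2H=0$. This is false. We may therefore fix $\theta$ so that $Z$ and $Z'$ are independent on a dense open set.

Take two cubes $U,U'$ from $(C_k)$, with families $\Phi_j,\Phi_l'$. Consider points with $(w,y_k)\in U$ and $(w,y_k')\in U'$. Only finitely many copies of $U$ and $U'$ meet the respective projections of $K$. For each pair of these copies, the analytic map

$$\pi\Phi_j(w,y_k)-\pi\Phi_l'(w,y_k')\tag{9}$$

has a nowhere dense zero set, unless $\Phi_j$ and $\Phi'_l$ are the same standard map. Indeed, a non-standard map makes (9) depend on $y_k$ or on $y_k'$, while two different standard maps give $\pm(2w-1)$.

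Choose a point $a$ outside these zero sets at which $Z$ and $Z'$ are independent. As $U$ and $U'$ vary, such points fill a dense open set that does not depend on $\alpha$.

Let $f(w,y_k)$ and $h(w,y_k')$ be test functions supported sufficiently near the two projections of $a$. In the systems $y$ and $y'$ respectively, put

$$X_f=(\partial_kf)\,\partial_1-(\partial_1f)\,Z,\qquad X'_h=(\partial_k'h)\,\partial_1'-(\partial_1'h)\,Z'.$$

Their extensions $\tilde X_f$ and $\tilde X'_h$ both belong to $\mathfrak G$. This follows from (6) and the freedom to transfer $G$ by either $g_M$ or $g_{M_\theta}$.

Insert these extensions in (8), and expand over pairs of copies. A term vanishes if one of its copies misses the projection of $K$. It also vanishes if (9) is nonzero at $a$, because its two fields then have disjoint supports. Only the standard terms remain, and in the symmetric case the two of them are equal. Thus

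$$\int d\alpha(X_f,X_h')\,d\mu=0.$$

Extend this identity complex-bilinearly, and replace $f,h$ by $e^{i\lambda w_1}f$, $e^{-i\lambda w_1}h$. The exponentials cancel, leaving

$$\int d\alpha\big(X_f-i\lambda fZ,\ X_h'+i\lambda hZ'\big)\,d\mu=0\qquad\text{for all real }\lambda.$$

The coefficient of $\lambda^2$ gives $\int fh\,d\alpha(Z,Z')\,d\mu=0$. The products $fh$ span a dense space of test functions on a small box around $a$ in the coordinates $(w,y_k,y_k')$. Hence the component of $d\alpha$ along the planes $w=\text{const}$ vanishes near $a$. Letting $M$ run over the permutation matrices completes Step 1.

*Step 2.* We show that $d\alpha=0$ on $g_I^{-1}(\Omega')$. At a point $a$ of this set, the spanning property gives a smooth family of diffeomorphisms $\gamma_\tau\in G$, with $\gamma_0=\mathrm{id}$, such that $\gamma_\tau a$ fills a neighbourhood of $a$. For small $\tau$, the forms $(\gamma_\tau)_*\alpha$ are again of the kind considered, and are supported in a common compact set. If $a\in\operatorname{supp}d\alpha$, the supports of their differentials cover a neighbourhood of $a$. This contradicts Step 1.

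*Step 3.* Pass to the cube by $g_I$, and take a small cube $B\subset\Omega'$. Every $\alpha$ is exact on $B$, and so annihilates all divergence-free fields with compact support in $B$. In the non-symmetric case, these fields lie in $\mathfrak G$ by the Hahn–Banach theorem.

In the symmetric case the same holds for their $J$-invariant extensions. Indeed, $J=g_{-I}g_I^{-1}\in G$, so any form annihilating $\mathfrak G$ can be replaced by its invariant part without changing its values on invariant fields.

Lemma 1 and (F) now show that $B$ is free. $\square$

### 4.3 Using connectedness

Let $W$ be the union of all free sets. It is open, has full measure, and is invariant under every diffeomorphism in $G$.

**Lemma 9** *The set $W$ is connected.*

*Proof.* Let $F$ be the indicator function of a component of $W$. It is invariant along smooth paths in $G$ starting at the identity, so the velocities of those paths annihilate it as a distribution.

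Let $O$ be a component of $\Omega_k$. The fields $\tilde X$ show that $F=F_O(y_d)$ almost everywhere on $O\times(0,1)$. The field (7) then gives $(\partial_kH)F_O'=0$. For each fixed $y_d$, the analytic function $\partial_kH$ is not identically zero on $Q_k$, and hence not on $O$. So $F_O$ is constant, and $F$ does not depend on $y_d$.

Finally, $F\circ g_M$ is the same function for all $M$ with positive determinant, since these matrices form a connected set. Its distributional derivative in the direction of the last column of $M^{-1}$ is zero. This direction is arbitrary, so $F=1$ almost everywhere. $\square$

*Proof of Theorem 1.* It remains to show that $G$ is full. Let $h\in\operatorname{Aut}(Q_d)$, commuting with $J$ in the symmetric case. Fix $\varepsilon>0$ and a dyadic partition $\mathcal P$ of the cube with mesh below $\varepsilon$.

By Lemma 9 there are finitely many free sets $B_i$ whose union is connected and has measure greater than $1-\varepsilon$. Divide this union according to the $B_i$, $\mathcal P$ and $h^{-1}\mathcal P$. Cut the resulting atoms into pieces of one common measure less than $\varepsilon$, discarding remainders of total measure less than $\varepsilon$. Take the pieces so small that every nonempty $B_i\cap B_j$ contains one. In the symmetric case, make all these choices invariant under $J$.

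Two pieces in the same $B_i$ can be exchanged by an element of $G$, and the graph of these exchanges is connected. In the non-symmetric case they therefore generate all permutations of the pieces.

In the symmetric case each exchange also exchanges the two mirror images. A spanning tree on the mirror pairs selects one representative from each pair and gives all permutations of the representatives. By connectedness, some further edge joins a representative to the mirror image of another. Thus we obtain all permutations that commute with $J$ and reverse an even number of pairs.

For each $C\in\mathcal P$, the sets $h^{-1}C$ and $C$ have equal measure. Hence some available permutation sends the pieces in $h^{-1}C$ into $C$, for all $C$, apart from pieces of total measure $O(\varepsilon)$. The parity condition costs at most one pair. The corresponding element of $G$ is within $\varepsilon$ of $h$ outside a set of measure $O(\varepsilon)$. Since $G$ is closed, $h\in G$. This completes the induction. $\square$

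## 5 Consequences

The first consequence is that the two kinds of spurious solution coincide in the limit.

**Corollary 1** *Let $n\ge3$, and let $\mathbf x$ be non-symmetric with a regular density. If $g$ is any measurable map such that $g(\mathbf x)$ is uniform on $Q_n$, then $g(\mathbf x)$ is a limit in probability of vectors*

$$g_{M_1}\circ g_{M_2}^{-1}\circ g_{M_3}\circ\dots\circ g_{M_{2m}}^{-1}\circ g_{M_{2m+1}}(\mathbf x).$$

*Proof.* The map $h=g\circ g_I^{-1}$ preserves Lebesgue measure. It is approximated by any automorphism that sends $h^{-1}C$ to $C$ for each cell $C$ of a fine partition. Now apply Theorem 1. $\square$

The second consequence concerns data that follow the linear model.

**Corollary 2** *Let $\mathbf x=A\mathbf s$, where $A$ is invertible and $\mathbf s$ has $n\ge3$ independent components with regular densities. If all sources are Gaussian, then $G\cong O(n)$. If all are symmetric and at least one is not Gaussian, then $G$ is the centralizer of $J$. If at least one is not symmetric, then $G=\operatorname{Aut}(Q_n)$.*

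*Proof.* The vector $\mathbf x$ is symmetric exactly when every source is. By Maxwell's theorem, an orthogonally invariant vector with independent components is Gaussian, so $\mathbf x$ is elliptical exactly when all sources are Gaussian. Apply Theorem 1. $\square$

For example, three Gaussian sources give a three-dimensional group. Replacing one of them by a logistic source gives every measure-preserving transformation that commutes with $J$. Non-Gaussianity, which removes the rotational indeterminacy of linear ICA, has the opposite effect here.

## 6 Discussion

We have determined the closed group generated by the Darmois solutions for every regular density in dimension at least three. It depends on the density only through two properties, ellipticity and central symmetry.

The result bears on the model $\mathbf x=A\,T(\mathbf s)$, where $\mathbf s$ is uniform and $T$ is increasing and triangular. This is an autoregressive flow followed by one linear layer, and its solutions are exactly the maps $g_{A^{-1}}$. When $A$ is known, the solution is unique. When $A$ is unknown, the solutions still form a compact finite-dimensional family, and one might hope for identifiability up to a small group of generalized rotations. Under the assumptions of Theorem 1, this holds only for elliptical data. For non-symmetric data, no proper closed subgroup of $\operatorname{Aut}(Q_n)$ suffices.

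Three questions remain. For $n=2$ we have proved only the local statement of Theorem 2, and we do not know whether invariant curves or non-standard copies can occur for non-elliptical data. Analyticity is used repeatedly, and the proof does not cover densities that are merely smooth. Finally, the argument gives no bound on the number of factors needed in Corollary 1.
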